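# Protecting Every Coalition Through Reinvesting Risk Capital When Efforts Are Substitutes

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent facing one reciprocating partner can compound a small amount of risk into full cooperation. We ask what can be promised when there are many agents, many ways to cooperate, and an unknown set of adversaries. We study repeated dilemmas in which effort is divisible and observed, and payoffs are monotone and concave with constant returns. When efforts are substitutes, as they are in every additively separable game, we give a simple protocol with two guarantees, whatever the non-adopters do. No adopter falls more than $\epsilon$ below its minimax payoff in total. No set of adopters has a joint plan under which all of them would have gained more than $\ln(2m/\epsilon)$ rounds' worth of that plan's payoff, where $m$ is the number of actions per agent. This bound does not otherwise depend on the game, the horizon or the number of adversaries, and its leading constant is optimal in the worst case. The protocol needs either commonly known payoffs or one public message per agent per round. We also show that the substitutes condition is sharp. Any smooth, strictly increasing payoff in our model that violates it, combined with Cobb–Douglas payoffs, gives a dilemma in which every protocol can be made to cost some coalition a constant fraction of the rounds.

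**Keywords:** Social Dilemmas; Safety; Cooperation; Core; Proportional Response

## 1 Introduction

In a social dilemma, each agent can help others at a cost to itself, and all would gain if enough help were given. A designer who controls one agent wants it to cooperate with willing partners and to lose little against anyone else. Roman, Dennis, Critch and Russell [1] studied this trade-off through *risk capital*, the total amount $\epsilon$ by which an agent may fall short of its minimax payoff. Against one partner who observes and reciprocates its mixed strategy, an agent can reinvest its winnings, and the cost of safety is logarithmic in $1/\epsilon$. Those authors ask for general algorithms for safe cooperation. Among the obstacles, they note that there may be many ways to cooperate and no agreed notion of which actions are cooperative.

With many agents, safety and cooperation are the two ends of a larger family of objectives. Suppose that a protocol is published and an unknown set $H$ of agents adopts it. The rest may be hostile, and may imitate adopters for as long as they like. If $H$ is one agent, we want that agent to be safe. If $H$ is everyone, we want an efficient outcome. In general, we want that the members of $H$ could not all have done better by knowing each other in advance and agreeing on a plan. There is one such requirement for every subset of agents, and different subsets compete for the same members' effort.

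Our main result, Proposition 4, is that one rule meets all of these requirements when efforts are divisible, observed and substitutable. Each agent attributes its last payoff to the actions that produced it. An eigenvector of these attributions assigns a weight to each agent, and everyone reinvests in proportion to the weighted credit that their actions received. We call this rule Reinvesting In Proportion to Earnings (RIPE). It is $\epsilon$-safe, and it costs every coalition at most $\ln(2m/\epsilon)$ rounds over the whole of an infinite game. No agent needs to know who the adopters are or which form of cooperation they will reach.

Two further results show that this is the right answer. In the worst case, no $\epsilon$-safe protocol improves the leading constant. Moreover, among smooth payoffs in our model, substitutes is exactly the property that permits such a guarantee. For payoffs with a constant elasticity of substitution (CES), the cost is bounded when the elasticity is at least one, and can be linear in the horizon for every smaller elasticity.

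### 1.1 Literature Review

Risking only what one has won goes back to McCracken and Bowling [2] and Ganzfried and Sandholm [3], and was applied to cooperation in [1]. Vu, Powers and Shoham [4] and Chakraborty and Stone [5] combine safety in average payoff with good performance in self-play and against a target class of opponents. Against opponents outside that class, their guarantee is individual safety.

Guarantees for every set of honest users were studied by Awerbuch and Kleinberg [6] for collaborative learning. The closest result of this kind is due to Christiano [7]. His protocol bounds the total payoff of every honest set, with regret $O(n^{1/3}T^{2/3})$ over $T$ pairwise interactions. It requires transfers, ex ante symmetric payoffs, or payoffs to only one side. His model allows noise and changing payoffs, which ours does not. Ours allows asymmetric payoffs without transfers, public goods, and competition for limited effort, and gives bounded regret with arbitrarily small individual risk. He also suggests seeking a robust version of EigenTrust [8], which weights agents by an eigenvector as we do.

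Our update is a form of proportional response. Wu and Zhang [9] proved that a moneyless version converges when everyone values each good equally. Brânzei, Devanur and Rabani [10] showed that it can cycle otherwise, and that a version with money converges in utilities for linear and substitute CES exchange economies. There are versions for Fisher markets [11], production [12], public goods [13, 14] and adversarial update schedules [15]. In these results every agent follows the dynamics. We borrow their entropy potential, and add two ideas. We replace money by an eigenvector recomputed in each round. We also compare play with an arbitrary plan of an arbitrary coalition, where they compare it with a market equilibrium.

Our benchmark is Aumann's $\alpha$-core [16], which Scarf [17] proved nonempty for concave games. Elliott and Golub [18] related core and Lindahl outcomes of public goods games to eigenvector centrality. These are static results. Our impossibility result uses the replication argument of Debreu and Scarf [19], and has the form of the maximal domain theorem of Gul and Stacchetti [20].

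### 1.2 Paper Outline

Section 2 defines the model. Section 3 introduces substitutes and the inequality that they provide. Section 4 proves the lower bound on the cost of safety. Section 5 defines RIPE, proves its guarantee, and treats self-play and indivisible actions. Section 6 proves that the substitutes condition is necessary.

## 2 Mathematical Preliminaries

There is a set $N$ of $n$ agents. Agent $j$ has a finite action set $A_j$ with $2\le |A_j|\le m$. These sets are disjoint, and their union is $A$. In each round, every agent $j$ simultaneously chooses $x_j\in\Delta(A_j)$, and the profile $x\in\mathbb R_+^A$ is then observed. One can read $x_j$ as a division of one unit of effort or, as in [1], as an observable mixed strategy. We write $e_a$ for the unit vector of action $a$.

A *payoff function* is a nonnegative function on a nonnegative orthant that is continuous, nondecreasing, concave and homogeneous of degree one. A *dilemma* gives each agent a payoff function $u_i$ on $\mathbb R_+^A$, subject to two conditions.

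1. Each $j\ne i$ has an action on which $u_i$ does not depend. The worst that $j$ can do to $i$ is therefore equivalent to $x_j=0$.
2. The minimax value $v_i=\max_{x_i}u_i(x_i,0)$ is attained by a pure action $d_i$, called *defection*.

The cost of helping others is the effort taken away from $d_i$. We scale each payoff so that $v_i\le1$.

Every finite game with additively separable payoffs $\sum_j g_{ij}(a_j)$ becomes a dilemma with linear payoffs when each $g_{ij}$ is shifted to have minimum zero. For example, the Prisoner's Dilemma of [1] is $u_i=\frac14x(d_i)+\frac34x(C_j)$, where $C_j$ is the other agent's cooperative action.

A *protocol* specifies a strategy in the repeated game for each agent. It may use messages and randomization. Agents who follow it are *adopters*, and the others may use any joint strategy. Write $U_i(T)=E\sum_{t=1}^Tu_i(x^t)$. A protocol is *$\epsilon$-safe* if every adopter has $U_i(T)\ge Tv_i-\epsilon$ for all $T$, whatever the others do.

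A *plan* for a nonempty set $H\subseteq N$ is a vector $y$ with $y_j\in\Delta(A_j)$ for $j\in H$ and $y_j=0$ otherwise. It guarantees $u_i(y)$ to each $i\in H$. By concavity, a coalition cannot guarantee more by varying or randomizing its plan.

The *coalition regret* $D(T)$ of a protocol is the least $D\ge0$ with the following property. For every $t\le T$, every nonempty set $H$ of adopters, every joint strategy of $N\setminus H$ and every plan $y$ for $H$,

$$U_i(t)\ \ge\ (t-D)\,u_i(y)\qquad\text{for some } i\in H.$$

Coalition regret is measured in rounds, and $D(T)\le T$ always holds. We cannot ask for the inequality for every member, because different plans favor different members. The agents outside $H$ may themselves be adopters, so the definition protects all subsets of the adopters at once.

## 3 Substitutable Efforts

A payoff function $u$ has the *substitutes* property if

$$u(\sqrt{xy})^2\le u(x)\,u(y)\qquad\text{for all }x,y\ge0,$$

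where the geometric mean is taken coordinatewise. For $u\not\equiv0$, this says that $\ln u$ is convex in the logarithms of the efforts.

Cobb–Douglas functions satisfy the condition with equality. Linear functions, and CES functions $(\sum_a\beta_ax(a)^p)^{1/p}$ with $0<p\le1$, satisfy it by the Cauchy–Schwarz inequality. It is preserved by sums and by composition. The class also includes payoffs with diminishing returns. For example, a public good worth $(\sum_jx(C_j))^\alpha$ with $0<\alpha<1$ can be multiplied by $(\sum_{a\in A_i}x(a))^{1-\alpha}$, which equals one in play.

Such a payoff can always be divided into shares owed to each action.

**Proposition 1.** *Let $u$ have the substitutes property, let $u(x)>0$, and let $J$ be the support of $x$. The restriction of $u$ to $\mathbb R_+^J$ is differentiable at $x$. Define the shares*

$$s^x(a)=\frac{x(a)\,\partial_au(x)}{u(x)}\quad(a\in J),\qquad s^x(a)=0\quad(a\notin J).$$

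*Then $s^x$ is a probability vector, and*

$$u(z)\ \ge\ u(x)\prod_{a:\,s^x(a)>0}\Big(\frac{z(a)}{x(a)}\Big)^{s^x(a)}\qquad\text{for all }z\ge0,\tag{1}$$

$$u(z)\ \le\ u(x)\sum_{a\in J}s^x(a)\frac{z(a)}{x(a)}\qquad\text{for all }z\ge0\text{ supported in }J.\tag{2}$$

*Proof.* By monotonicity and homogeneity, $u$ is positive on the interior of $\mathbb R_+^J$. The function $w\mapsto\ln u(e^w)$ on $\mathbb R^J$ is continuous and midpoint convex, so it is convex. A subgradient $\beta$ at $\ln x$ gives the smooth lower bound $u(z)\ge u(x)\prod_{a\in J}(z(a)/x(a))^{\beta(a)}$ on that interior. Concavity gives an affine upper bound on $\mathbb R_+^J$ that is also tight at $x$.

The two bounds touch at an interior point, so their gradients agree there. Hence $u$ is differentiable at $x$, and $\beta=s^x$ on $J$. The shares are nonnegative by monotonicity and sum to one by Euler's identity, so the affine bound is (2). The lower bound extends to all of $\mathbb R_+^J$ by continuity, and to all $z\ge0$ by monotonicity. ∎

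The next inequality is our only use of the substitutes property. It says that an agent who is worse off than under a plan gives the actions of that plan a high share per unit of effort.

**Proposition 2.** *Let $u$ have the substitutes property, let $u(y)>0$, and let $x$ be positive on the support $I$ of $s^y$. Then $u(x)>0$, the vector $s^x$ is positive on $I$, and*

$$\sum_{a\in I}s^y(a)\ln\frac{s^x(a)\,y(a)}{s^y(a)\,x(a)}\ \ge\ \ln\frac{u(y)}{u(x)}.$$

*Proof.* Inequality (1) at $y$ gives $u(x)>0$. For $z$ supported in $I$, combine (1) at $y$ with (2) at $x$:

$$u(y)\prod_{a\in I}\Big(\frac{z(a)}{y(a)}\Big)^{s^y(a)}\ \le\ u(x)\sum_{a\in I}s^x(a)\frac{z(a)}{x(a)}.$$

If $s^x(a)=0$ for some $a\in I$, then sending $z(a)\to\infty$ with the other coordinates in $I$ fixed and positive gives a contradiction. We may therefore take $z(a)=s^y(a)x(a)/s^x(a)$. The right side becomes $u(x)$, and taking logarithms gives the result. ∎

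## 4 Trade-Off Between Safety and Coalition Regret

A coalition must pay for two things. Its members start with little risk capital, and they do not know which other agents will stay. We show that these costs add.

In the *donation game* with parameter $c\in(0,1)$, each agent divides its effort between keeping it and giving it to particular other agents, so $m=n$. A unit kept is worth $c$, and a unit received is worth $1$. Thus $v_i=c$, while any two agents can guarantee each other $1$ per round.

**Proposition 3.** *For each $c\in(0,1)$ there is a constant $\kappa_c$ such that, for all $m\ge2$ and $\epsilon\in(0,1]$, every $\epsilon$-safe protocol for the donation game has*

$$D(T)\ \ge\ \frac{1-c}{\ln(1/c)}\,\ln\frac m\epsilon-\kappa_c$$

*for all large $T$. The leading factor tends to $1$ as $c\to1$.*

*Proof.* First let everyone follow the protocol. Let $\alpha_t$ be the expected effort given away in round $t$, averaged over agents. Let $K_t=\epsilon+\frac1n\sum_i(U_i(t)-ct)$ be the average risk capital.

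Each agent must be safe against opponents who follow the protocol until the moment of acting in round $t$ and then defect. Averaging these constraints gives $c\alpha_t\le K_{t-1}$. Hence

$$K_t=K_{t-1}+(1-c)\alpha_t\le K_{t-1}/c.$$

At time $t_1=\lfloor\ln(1/\epsilon)/\ln(1/c)\rfloor$ we have $K_{t_1}\le1$, so the average of the $U_i(t_1)$ is at most $ct_1+1$.

Next let agents drop out. Put $n_0=n$ and $n_r=\lfloor cn_{r-1}\rfloor$, and let $t_2$ be the last index with $n_{t_2}\ge2$. Since $n_r\ge c^rn-1/(1-c)$, we have $t_2\ge\ln n/\ln(1/c)-O_c(1)$. Order the agents uniformly at random, and let $S_r$ consist of the first $n_r$. For $1\le r\le t_2$, the members of $S_{r-1}\setminus S_r$ follow the protocol until the moment of acting in round $t_1+r$. From then on they defect and stay silent.

Condition on $S_{r-1}$ and on the efforts prescribed to its members in that round. The order within $S_{r-1}$ is still uniform. Let $i$ be the first agent in the order, or the second. Then $i$ is uniform in $S_{r-1}$, and given $i$, each other member stays with probability $(n_r-1)/(n_{r-1}-1)\le c$. A unit that is prescribed to be kept or given thus contributes at most $c/n_{r-1}$ to the expected payoff of $i$. There are $n_{r-1}$ units, so that payoff is at most $c$.

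Let $T_0=t_1+t_2$, and let $H$ be the first two agents. For some fixed order, $\sum_{i\in H}U_i(T_0)\le2cT_0+2$. Safety gives $U_i(T_0)\ge cT_0-1$ for both members, so both have $U_i(T_0)\le cT_0+3$. They have a plan worth $1$ per round to each. Hence $D(T)\ge(1-c)T_0-3$ for all $T\ge T_0$, which is the claimed bound. ∎

## 5 Reinvesting in Proportion to Earnings

We now give a protocol that matches Proposition 3. After each round, every agent $i$ posts a probability vector $\phi_i$ on $A$, saying which actions it credits for its payoff. All agents see the same posts. Non-adopters may post anything, and a missing or invalid post is read as $e_{d_i}$. If payoffs are commonly known, no messages are needed, because adopters can compute what each agent should post. We write $s_i^x$ for the shares of $u_i$ at $x$.

> **Algorithm 1: RIPE, for agent $j$ with risk capital $\epsilon\in(0,1]$**
>
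> Let $x_j^1$ put weight $1/(1+\epsilon)$ on $d_j$, and spread the rest evenly over the other actions. In each round $t$:
>
> 1. Play $x_j^t$ and observe $x^t$.
> 2. Post $\phi_j=s_j^{x^t}$ if $u_j(x^t)>0$, and $\phi_j=e_{d_j}$ otherwise.
> 3. Form the stochastic matrix $P_{ik}=\sum_{a\in A_k}\phi_i(a)$. Let $C$ be the strongly connected component containing $j$ in the graph of its positive entries. Let $\mu$ be a positive left Perron vector of the restriction of $P$ to $C$.
> 4. For $a\in A_j$, set $x_j^{t+1}(a)$ proportional to $\sum_{i\in C}\mu_i\phi_i(a)$. If all these sums are zero, defect in the next round.

The vector $\mu$ is unique up to scale by the Perron–Frobenius theorem. Its eigenvalue $\lambda$ is at most one, since the restricted matrix is substochastic. The sums in step 4 add up to $\lambda\mu_j$, so every adopter $j$ satisfies

$$x^{t+1}(a)\ \ge\ \frac1{\mu_j}\sum_{i\in C}\mu_i\phi_i(a)\qquad(a\in A_j).\tag{3}$$

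When two adopters play the Prisoner's Dilemma of Section 2, their weights are equal. Their odds of cooperating start at $\epsilon$ and triple in every round.

Let $y$ be a plan for $H$ with $u_i(y)>0$ for all $i\in H$. Its *share matrix* is $Q_{ij}=\sum_{a\in A_j}s_i^y(a)$, a stochastic matrix on $H$. Adversaries can distort the weights $\mu$ as they please. The proof below averages over a stationary distribution of $Q$, which makes those weights cancel.

**Proposition 4.** *Suppose that every payoff in a dilemma has the substitutes property. Then RIPE is $\epsilon$-safe, and*

$$D(T)\le\ln(2m/\epsilon)\qquad\text{for all }T.$$

*More precisely, let $y$ be a plan for a set $H$ of adopters with $u_i(y)>0$ for all $i\in H$, and let $\pi$ be any stationary distribution of its share matrix. Along every play, and for every $T$,*

$$\sum_{i:\,\pi_i>0}\pi_i\sum_{t=1}^T\ln\frac{u_i(y)}{u_i(x^t)}\ \le\ \ln\frac{2m}{\epsilon}.\tag{4}$$

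*Proof.* Every stationary distribution is a mixture of those supported on closed communicating classes of $Q$. We may therefore assume that the support of $\pi$ is one such class $H_0$. Write $s_i=s_i^y$ and

$$F(a)=\sum_{i\in H_0}\pi_is_i(a).$$

Then $F$ is a probability vector whose support lies in that of $y$. Stationarity gives $\sum_{a\in A_j}F(a)=\pi_j$ for every $j\in H$.

We first show by induction that $x^t$ is positive on the support of $F$. This holds for $t=1$. Suppose that it holds in round $t$. By Proposition 2, each $i\in H_0$ has $u_i(x^t)>0$, and posts $\phi_i(a)>0$ whenever $s_i(a)>0$. Every edge of $Q$ within $H_0$ is then an edge of $P$, so $H_0$ lies in a single component $C$. All its members use the same $\mu$, and (3) gives $x^{t+1}(a)>0$ whenever $F(a)>0$.

Define the potential

$$\Psi_t=\sum_{a:\,F(a)>0}F(a)\ln x^t(a).$$

Fix $a\in A_j$ with $F(a)>0$. In (3), keep only the terms with $i\in H_0$ and $s_i(a)>0$. Jensen's inequality with weights $\pi_is_i(a)/F(a)$ gives

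$$\ln x^{t+1}(a)\ \ge\ \sum_i\frac{\pi_is_i(a)}{F(a)}\ln\frac{F(a)\,\mu_i\,\phi_i(a)}{\mu_j\,\pi_i\,s_i(a)}.$$

Subtract $\ln x^t(a)$, multiply by $F(a)$ and sum over $a$. Splitting the logarithm into three parts, and omitting terms with $s_i(a)=0$, we obtain

$$\Psi_{t+1}-\Psi_t\ \ge\sum_{i,j\in H_0}\sum_{a\in A_j}\pi_is_i(a)\left[\ln\frac{\phi_i(a)\,y(a)}{s_i(a)\,x^t(a)}+\ln\frac{\mu_i/\pi_i}{\mu_j/\pi_j}+\ln\frac{F(a)}{\pi_j\,y(a)}\right].$$

By Proposition 2, the first part contributes at least $\sum_i\pi_i\ln(u_i(y)/u_i(x^t))$. The second contributes

$$\sum_{i,j\in H_0}\pi_iQ_{ij}\Big(\ln\frac{\mu_i}{\pi_i}-\ln\frac{\mu_j}{\pi_j}\Big)=0,$$

because $Q$ is stochastic on $H_0$ and $\pi$ is stationary. The third contributes $\sum_j\pi_j\,\mathrm{KL}(F_j/\pi_j\,\|\,y_j)\ge0$, where $F_j$ is the restriction of $F$ to $A_j$. Therefore

$$\Psi_{t+1}-\Psi_t\ \ge\ \sum_{i\in H_0}\pi_i\ln\frac{u_i(y)}{u_i(x^t)}.\tag{5}$$

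We have $\Psi_{T+1}\le0$. Every initial weight of an adopter is at least $\epsilon/(2m)$, so $\Psi_1\ge-\ln(2m/\epsilon)$. Summing (5) over $t$ proves (4).

Now apply $\ln(1/r)\ge1-r$ to (4) and take expectations:

$$\sum_i\pi_i\frac{U_i(T)}{u_i(y)}\ \ge\ T-\ln\frac{2m}\epsilon.\tag{6}$$

Hence some $i\in H$ has $U_i(T)\ge(T-\ln(2m/\epsilon))\,u_i(y)$. If a plan has $u_i(y)=0$ for some member, that member satisfies the inequality trivially. This bounds $D(T)$.

For safety there is nothing to prove if $v_i=0$. Otherwise take $H=\{i\}$ and $y=e_{d_i}$. Then $F=e_{d_i}$ and $\Psi_1=-\ln(1+\epsilon)$. The same steps give $U_i(T)\ge(T-\ln(1+\epsilon))\,v_i\ge Tv_i-\epsilon$. ∎

For a single agent, (5) says that its stake $-\ln x^t(d_i)$ grows by at most $\ln(u_i(x^t)/v_i)$ per round. This is a logarithmic form of risking only what one has won. For a coalition, the same inequality says that effort on a plan compounds for as long as its members would prefer that plan.

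In symmetric games, (6) can give a guarantee on welfare. In the donation game, arrange the adopters in a cycle in which each gives everything to the next. Then $\pi$ is uniform. So if there are at least two adopters, their average total payoff is at least $T-\ln(2n/\epsilon)$.

### 5.1 Self-Play

When everyone adopts RIPE, we can identify the outcome it selects. Call a plan $y$ for $N$ a *Lindahl outcome* if all $u_i(y)$ are positive, its share matrix has a strictly positive stationary distribution $\pi$, and $y$ maximizes the weighted welfare $\sum_i\pi_iu_i(x)/u_i(y)$ over profiles $x$. Stationarity says that, at these welfare weights, the marginal value of what each agent supplies equals that of what it receives.

**Proposition 5.** *Under the assumptions of Proposition 4, suppose that a Lindahl outcome $y$ exists and that all agents follow RIPE. Then $u_i(x^t)\to u_i(y)$ for every $i$.*

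*Proof.* Put $r_i^t=u_i(x^t)/u_i(y)$. Optimality of $y$ gives $\sum_i\pi_i(r_i^t-1)\le0$ for each $t$. Adding these inequalities to (4) gives

$$\sum_{t\ge1}\sum_i\pi_i\,(r_i^t-1-\ln r_i^t)\le\ln(2m/\epsilon).$$

Each term is nonnegative, so the terms tend to zero. This forces $r_i^t\to1$. ∎

### 5.2 Matrix Games

Suppose now that each agent must take one action per round, and only that action is seen. Arbitrarily small risk is then insufficient. In the two-agent donation game, an $\epsilon$-safe agent cooperates before its partner has done so with probability at most $\epsilon/c$. Two such agents therefore ever cooperate with probability at most $2\epsilon/c$. Bounded risk is enough, by a standard rounding scheme for the chairman assignment problem (see [21]).

**Proposition 6.** *Consider a dilemma with commonly known linear payoffs in $[0,1]$, played with observed pure actions. There is a deterministic $(m+1)$-safe protocol such that, for every $T$, every set $H$ of adopters and every plan $y$ for $H$, some $i\in H$ has*

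$$U_i(T)\ge Tu_i(y)-\ln(2m)-m,$$

*whatever the other agents do.*

*Proof.* The adopters simulate RIPE with $\epsilon=1$ on a common virtual history. They keep a backlog $b_j\in\mathbb R^{A_j}$ for each agent, initially zero. When RIPE prescribes $x_j$, agent $j$ must play the first action $a$ that maximizes $b_j(a)+x_j(a)$. If it does, its virtual effort is $x_j$ and its backlog becomes $b_j+x_j-e_a$. From the first round in which it fails to comply, its virtual effort is its real action and its backlog is frozen.

In the virtual history every adopter follows RIPE, so Proposition 4 applies to virtual payoffs. The backlog equals cumulative virtual effort minus cumulative real effort, and its entries sum to zero. They stay above $-1$, since one is only ever subtracted from a positive entry. The positive entries therefore sum to less than $m$. By linearity, the virtual total payoff of $i$ exceeds its real total payoff by at most $m\sum_j\max_{a\in A_j}u_i(e_a)\le m$. ∎

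## 6 Complementary Efforts

Every concave game has a nonempty $\alpha$-core [17], so one might expect concavity alone to be enough for Proposition 4. It is not. Adversaries can pose as adopters and force one set of terms of trade, then leave and make those terms infeasible. Without substitutes, the average of the two periods can be an outcome on which a coalition can improve.

Call a payoff function *smooth* if it is continuously differentiable, with positive partial derivatives, on the open orthant.

**Proposition 7.** *Let $f$ be a smooth payoff function on $\mathbb R_+^k$ without the substitutes property. There is a dilemma, in which each payoff is either $f$ or a Cobb–Douglas function applied to nonnegative linear functions of the efforts, and a constant $\kappa>0$, such that every protocol has $D(T)\ge\kappa T$ for all large $T$. This holds even if no safety is required.*

*Proof.* The function $w\mapsto\ln f(e^w)$ is differentiable and not convex, so it lies strictly below one of its tangent planes somewhere. Rescale the arguments so that the point of tangency is $z=\mathbf 1$ and $f(\mathbf 1)=1$. Then $\sigma=\nabla f(\mathbf 1)$ is a positive probability vector, and some positive $z^*$ has $f(z^*)<\prod_l(z_l^*)^{\sigma_l}$.

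Put $p=\nabla f(z^*)$. Concavity and homogeneity give $f(z)\le p\cdot z$ for all $z\ge0$. By the weighted AM–GM inequality,

$$\prod_l(p_lz_l^*/\sigma_l)^{\sigma_l}\le p\cdot z^*=f(z^*)<\prod_l(z_l^*)^{\sigma_l}.$$

We can therefore choose positive rationals $\rho_l<\sigma_l/p_l$ with $\gamma=\sum_l\sigma_l\ln\rho_l>0$. Fix $\delta\le1/2$, the reciprocal of an integer, so small that

$$p_l\rho_l\le\sigma_l\rho_l^{-\delta}\ \text{ for all }l,\qquad \max_l\rho_l^{-\delta}+\frac1\delta\sum_l\sigma_l\rho_l^{-\delta}\le1+\frac1\delta-\frac\gamma2.\tag{7}$$

The second inequality can be met because its left side is $1+1/\delta-\gamma+O(\delta)$.

*The games.* The game $\Gamma_r$ has $r$ buyers, of type $0$, and $r/\delta$ suppliers of each type $l=1,\dots,k$. A supplier can keep effort or give it to particular buyers. A buyer can keep effort, which is worthless, or give it to particular suppliers. A buyer who receives $z_l$ from type $l$ gets $f(z)$. A supplier of type $l$ who keeps $1-\xi$ and receives $q$ gets

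$$h_l(\xi,q)=\Big(\frac{1-\xi}{1-\delta}\Big)^{1-\delta}\Big(\frac q{\delta\sigma_l}\Big)^{\delta}.$$

A group has *composition* $\nu\in\mathbb R_{>0}^k$ if it has $\nu_l/\delta$ suppliers of type $l$ per buyer. Let $V(\nu)$ be the compact set of $w\in\mathbb R_+^{k+1}$ for which some $\xi\in[0,1]^k$ and $q\ge0$ satisfy

$$\sum_l\nu_lq_l/\delta\le1,\qquad w_0\le f\big((\nu_l\xi_l/\delta)_l\big),\qquad w_l\le h_l(\xi_l,q_l).$$

By sharing evenly, such a group can guarantee any $w\in V(\nu)$ to its members, according to their types. Conversely, suppose that it receives nothing from outside. By concavity, its expected payoffs, averaged over time and within types, lie in $V(\nu)$.

Call $w\ge0$ *blocked* if some point of some $V(\nu)$ is strictly larger in every coordinate. By continuity we can take $\nu$ rational, so a finite group does the blocking.

*Step 1: every unblocked point of $V(\mathbf 1)$ equals $\mathbf 1$.* Let $w\in V(\mathbf 1)$ be unblocked, with witness $(\xi,q)$. Put $\beta_l=\sigma_lw_l^{1/\delta}$, so that $h_l(\delta,\delta\beta_l)=w_l$. We claim that

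$$f(z)\le w_0\,\beta\cdot z\qquad\text{for all }z\ge0.\tag{8}$$

Otherwise, by continuity and homogeneity, there are a positive $z$ and a vector $\beta'$ strictly larger than $\beta$ with $\beta'\cdot z=1$ and $f(z)>w_0$. Composition $z$ then blocks $w$, with each supplier of type $l$ giving $\delta$ and receiving $\delta\beta_l'$. This proves (8), which also shows that $w_0>0$.

If $\beta_l>0$, the AM–GM inequality gives

$$1\le\frac{h_l(\xi_l,q_l)}{w_l}=\Big(\frac{1-\xi_l}{1-\delta}\Big)^{1-\delta}\Big(\frac{q_l}{\delta\beta_l}\Big)^\delta\le1-\xi_l+\frac{q_l}{\beta_l}.$$

So $q_l\ge\beta_l\xi_l$, with equality only if $\xi_l=\delta$. The inequality $q_l\ge\beta_l\xi_l$ also holds when $\beta_l=0$. For $z=\xi/\delta$ we get

$$w_0\le f(z)\le w_0\,\beta\cdot z\le w_0\sum_lq_l/\delta\le w_0.$$

Equality holds throughout, so $z_l=1$ whenever $\beta_l>0$. If some entries of $\beta$ were zero, raising those coordinates of $z$ would increase $f$, by smoothness, while leaving $\beta\cdot z$ fixed. This would contradict (8). Hence $z=\mathbf 1$ and $w_0=1$. Now (8) is tight at $\mathbf 1$, so $\beta=\nabla f(\mathbf 1)=\sigma$ and $w=\mathbf 1$.

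*Step 2: $V(\rho)$ lies strictly below a plane through $\mathbf 1$.* Define $\Lambda(w)=w_0+\frac1\delta\sum_l\sigma_lw_l$. Let $g\in V(\rho)$ have witness $(\xi,q)$. The AM–GM inequality gives

$$g_l\le\rho_l^{-\delta}\,(1-\xi_l+\rho_lq_l/\sigma_l).$$

The bound $f(z)\le p\cdot z$ and the first part of (7) give $g_0\le\frac1\delta\sum_l\sigma_l\rho_l^{-\delta}\xi_l$. The terms in $\xi$ cancel in $\Lambda(g)$. Using $\sum_l\rho_lq_l/\delta\le1$ and the second part of (7),

$$\Lambda(g)\le\frac1\delta\sum_l\sigma_l\rho_l^{-\delta}+\max_l\rho_l^{-\delta}\le\Lambda(\mathbf 1)-\gamma/2.$$

*Step 3: for some $\theta\in(0,1)$, the point $(1-\theta)\mathbf 1+\theta g$ is blocked for every $g\in V(\rho)$.* For $\omega\in\mathbb R^k$ near $\mathbf 1$, let a group of composition $\mathbf 1$ use $q_l=\delta\sigma_l$ and $\xi_l=1-(1-\delta)\omega_l^{1/(1-\delta)}$. Its suppliers get $\omega_l$, and its buyers get $B(\omega)=f(\xi/\delta)$. Here $B(\mathbf 1)=1$ and $\partial_lB(\mathbf 1)=-\sigma_l/\delta$. For $w=(1-\theta)\mathbf 1+\theta g$, Step 2 gives

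$$B(w_1,\dots,w_k)-w_0=\theta\,(\Lambda(\mathbf 1)-\Lambda(g))+o(\theta)\ge\theta\gamma/2+o(\theta).$$

The error is uniform in $g$, because $V(\rho)$ is bounded. Fix $\theta$ small enough that the difference is always positive. Taking each $\omega_l$ slightly above $w_l$ then blocks $w$.

*Step 4: the attack.* Fix a rational $\eta\in(0,1]$ with $\eta\rho_l\le1$ for all $l$. Consider the infinitely many $r$ for which $\eta r$ and all $\eta r\rho_l/\delta$ are integers. Suppose, for a contradiction, that each such $\Gamma_r$ has a protocol and a horizon $T\ge r$ with $D(T)\le T/r$.

Let everyone follow the protocol for $T'=\lceil(1-\theta)T\rceil$ rounds, and let $w^r\in V(\mathbf 1)$ be the average payoffs by type. Let $S$ consist of the $\eta r$ buyers, and the $\eta r\rho_l/\delta$ suppliers of each type $l$, with the smallest $U_i(T')$ in their types. All other agents defect from then on. The averages within $S$ over the remaining rounds form a vector $g^r\in V(\rho)$. Pass to a subsequence with $w^r\to w$ and $g^r\to g$. The averages of $U_i(T)/T$ within $S$ are then at most $(1-\theta)w+\theta g+o(1)$.

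By Steps 1 and 3, either $w$ is blocked, or $w=\mathbf 1$ and $(1-\theta)w+\theta g$ is blocked. In the first case consider all agents at time $t=T'$. In the second consider $S$ at time $t=T$. Let $\bar w$ be the blocked vector. Fix a group of size $b$, independent of $r$, that guarantees a vector $w'$ strictly larger than $\bar w$.

Payoffs are nonnegative. So among $n'$ agents of one type, each of the $b$ worst off gets at most $n'/(n'-b+1)$ times their average. As $r\to\infty$, we have $n'\to\infty$ for every type. We can therefore form the blocking group from adopters in such a way that each member of type $l\in\{0,\dots,k\}$ has $U_i(t)/t\le\bar w_l+o(1)$. But $D(T)\le T/r$ requires some member to have $U_i(t)/t\ge(1-o(1))\,w_l'$. This is a contradiction.

Hence, for some $r$, every protocol for $\Gamma_r$ has $D(T)>T/r$ for all $T\ge r$. ∎

Propositions 4 and 7 give a dichotomy for each smooth $f$. Consider all dilemmas in which each payoff either has the substitutes property or is $f$ applied to nonnegative linear functions of the efforts. If $f$ has the substitutes property, all of them admit $\epsilon$-safety with bounded coalition regret. If it does not, one of them does not admit even sublinear coalition regret. A CES function of two or more inputs with a negative exponent is smooth, and its logarithm is concave and not affine in the logarithms of the inputs. The threshold for CES payoffs is therefore exactly Cobb–Douglas.

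## 7 Conclusion

We treated safety and cooperation as two cases of one requirement: no set of adopters should be able to do better on its own. In concave, constant-returns dilemmas with observed and substitutable efforts, RIPE meets this requirement for every coalition. It risks $\epsilon$ and costs $\ln(2m/\epsilon)$ rounds, which is optimal to leading order in the worst case. Admitting any further smooth payoff function can make the cost linear.

Several questions remain open. Our model has a fixed stage game and exact observations, so noisy and Markov games are not covered. Neither are games with nonconcave payoffs, such as the Stag Hunt of [1]. RIPE is also not claimed to be an equilibrium. A self-interested outsider cannot hold a coalition below what it could earn alone, beyond the stated regret, but it may capture the surplus from its own participation. Finally, when efforts are complements, we do not know what fraction of its stand-alone payoff every coalition can be guaranteed.
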